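# Constant-Width Decision Lists Require Superexponential Weight over Every Small Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the weight of a threshold representation of a decision list can be reduced by enlarging the feature space. A decision list on $n$ variables whose rules are conjunctions of width $t$ has a polynomial threshold function (PTF) of degree $t$ and weight $2^{n^{O(t)}}$. For $t=1$, raising the degree is known to reduce the weight sharply.

Our main result is that this tradeoff breaks down once $t$ is a large constant. For every $\delta>0$ and *every* family of at most $2^{n^{1-\delta}}$ features, some width-$t$ decision list requires weight $2^{n^{\Omega_\delta(t)}}$. For PTFs of degree $n^{1-\delta}$ we prove the same bound for an explicit list. It follows that constant-width decision lists can have discrepancy $2^{-n^{1-\delta}}$, which gives a nearly optimal separation of $\mathsf{P^{NP}}$ from $\mathsf{PP}$ in communication complexity. Earlier methods stop at $2^{-\sqrt n}$.

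The main tool is an encoding of nearly linear length, decoded by constant-width DNFs, under which any low-degree PTF of weight $W$ can be converted into a decision list with $O(\log W)$ alternations.

## 1 Introduction

A standard way to learn a class of Boolean functions is to fix a family $\mathcal F$ of features and learn a linear threshold function over $\mathcal F$. If every target has an integer representation of total weight $W$, then Winnow [11] makes $O(W^2\log|\mathcal F|)$ mistakes and evaluates $|\mathcal F|$ features per trial. The method is therefore governed by a tradeoff between the number of features and the weight.

Decision lists are the basic test case. Rivest [15] introduced lists whose rules are conjunctions of at most $t$ literals, and showed that they are learnable in time $n^{O(t)}$. Such a list is a threshold function of $n^{O(t)}$ conjunctions, but the obvious representation has weight $2^{n^{O(t)}}$. We ask whether any feature space much smaller than the domain can do substantially better.

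**Prior Work on Weight-Degree Tradeoffs.** Width one is well understood. Beigel [2] proved that degree-$d$ PTFs for the ODD-MAX-BIT list need weight $2^{\Omega(n/d^2)}$. Klivans and Servedio [8] nearly matched this for $d\le n^{1/3}$ (see also [13]). Servedio, Tan and Thaler [16] treated larger degrees. They proved a lower bound of $2^{\Omega(\sqrt{n/d})}$ and a comparable upper bound using arbitrary conjunctions. They also extended Beigel's bound to families of $2^d$ features closed under restrictions; a related result appears in [9]. They closed by asking for lower bounds over more general feature spaces, and for stronger lower bounds for richer classes of functions.

Much less is known for larger width. Thaler [23] analyzed ODD-MAX-BIT composed with disjoint copies of an inner function, and obtained a list that needs degree or log-weight $\tilde\Omega(n^{2/5})$. Taking Sherstov's constant-width DNFs [20] as the inner function improves this to $n^{1/2-\delta}$. Disjoint copies cannot go further, since $M$ blocks yield log-weight $M$ at degree at most $n/M$.

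For functions that have PTFs of constant degree $t$, Podolskii [12] proved weight lower bounds of $2^{\Omega(n^t/d^{4t})}$, but only for degrees $d=O(n^{1/6})$. Linear or nearly linear degree bounds are known for two other kinds of function. Halfspaces [19] are one, but they always have weight $2^{O(n\log n)}$. Circuits of large constant depth [21] are the other, but those circuits have no low-degree PTFs at all.

**Our Lower Bounds for Decision Lists.** Fix $\delta>0$ and let $t$ be a sufficiently large constant. In Section 4 we give an explicit width-$t$ list for which every PTF of degree $n^{1-\delta}$ has weight $2^{n^{\Omega(t)}}$ (Theorem 2). So raising the degree from $t$ to $n^{1-\delta}$ can improve only the constant in the top exponent.

In Section 5 we prove the same bound for every feature space of dimension $2^{n^{1-\delta}}$, with no closure assumption (Theorem 3). Some limit on the dimension is needed, since the $2^n$ point indicators represent every function with weight $2^n$. Both theorems allow $t$ to grow as a small power of $n$, in which case the weight is doubly exponential.

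The explicit list also yields a communication problem in $\mathsf{P^{NP}}$ whose $\mathsf{PP}$ cost is $\Omega(n^{1-\delta})$, against a trivial upper bound of $O(n)$ (Corollary 1). The exponent was $1/3$ in the work of Buhrman, Vereshchagin and de Wolf [4], $2/5$ in [23], and $1/2-\delta$ by combining [23] with [20].

**Our Techniques.** We keep Beigel's strategy of repeatedly doubling the magnitude of the polynomial. We need many more doublings than there are variables, so all of them must share the same variables.

We arrange this with a layered encoding. Each layer follows the pattern of Bun and Thaler [5]: replace each bit by an AND of ORs, then compress the result to a list of symbols. Sherstov [20] first achieved constant width for approximate degree, by a different method. Our new ingredient is a way to condition on rare events in the encoding and later undo the conditioning, so that the doubling can continue indefinitely. To handle arbitrary features, we alternate a variant of the pattern matrix method [17] with outlier removal in the style of [3, 6].

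## 2 Preliminaries: Decision lists, height, and interpolation

A *decision list* is a sequence of rules $(C_1,b_1),\dots,(C_s,b_s)$. Each $C_i$ is a conjunction, $C_s$ is the empty conjunction, and $b_i\in\{-1,1\}$. The list outputs $b_i$ for the first satisfied $C_i$. Its *width* is the largest number of literals in a rule. A *level* is a maximal run of consecutive rules with the same output. The list is *positive* if no rule contains a negated variable.

**Height.** A real function $v$ *represents $f$ with height $W$* if
$$1\le f(x)v(x)\le W\qquad\text{for all }x.$$
Suppose that $f$ is the sign of a nowhere-zero integer combination of $\{-1,0,1\}$-valued features. If the *weight* of the combination (the sum of the absolute values of its coefficients) is $W$, then it represents $f$ with height $W$. So our lower bounds on height apply to the weight of PTFs over $\{0,1\}^n$, of PTFs over $\{-1,1\}^n$, and of the generalized PTFs of [16].

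After repeated conjunctions are deleted, a width-$t$ list has $s\le(2n+1)^t$ rules. The degree-$t$ polynomial $\sum_i2^{s-i}b_iC_i$ represents it with height $2^s$.

**Point Evaluations.** We use the following standard fact twice.

**Fact 1** *Let $\mu$ be a distribution with finite support, and let $U$ be a $k$-dimensional space of real functions on that support. There is a point $z^*$ with $u(z^*)^2\le k\,\mathbb E_\mu[u^2]$ for all $u\in U$. If $\mu$ is uniform and $U$ is invariant under a transitive group of permutations, then $\max|u|\le k\,\mathbb E_\mu|u|$ for all $u\in U$.*

*Proof:* For an orthonormal basis $u_1,\dots,u_k$, the function $\sum_iu_i^2$ has mean $k$. Take a point where it is at most $k$ and apply Cauchy–Schwarz. In the invariant case this function is constant, so $\max u^2\le k\,\mathbb E[u^2]\le k\max|u|\cdot\mathbb E|u|$. ■

**Interpolation.** The next lemma takes the place of Markov's inequality. It is a variant of the dual polynomial for OR [22], with fourth powers as interpolation points so that the tails decay quickly.

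**Lemma 1** *For integers $D\ge1$ and $q\ge16$, there are distributions $\alpha,\beta$ on $\{0,\dots,qD^4\}$ such that:*

1. *$\alpha$ and $\beta$ have the same moments up to order $D$;*
2. *$\alpha(0)=0$ and $\beta(0)\ge1-8/q$; and*
3. *each gives probability at most $2^{-\lfloor q^{1/4}\rfloor}$ to the values above $q^2$.*

*Proof:* Lagrange interpolation gives
$$P(0)=a_0P(1)+\sum_{j=1}^Da_jP(qj^4)$$
for all polynomials $P$ of degree at most $D$. For $j\ge1$,
$$|a_j|=\frac1{qj^4-1}\prod_{i\in[D]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}\prod_{i\in[D]\setminus\{j\}}\frac{i^2}{i^2+j^2}.$$
The first product equals $2(D!)^2/((D-j)!(D+j)!)\le2$. The second is at most $2^{-(j-1)}$. Hence $|a_j|\le8\cdot2^{-j}/q$, and $a_0=1-\sum_{j\ge1}a_j>0$.

Move the terms with negative coefficients to the left side. The two sides are then nonnegative measures with the same total mass, which is at least $1$. Normalize the left side to get $\beta$ and the right side to get $\alpha$. ■

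## 3 Converting Low-Degree PTFs into Decision Lists

Fix an integer $J\ge7$, and let the integer $q$ be sufficiently large in terms of $J$. Constants in $O(\cdot)$ may depend on $J$. Set
$$R=q^{J^2},\qquad H=q^{J^2-4J},\qquad\Delta=q^{J^2-5J},\qquad c=2J^2,\qquad w=c^{2J}.$$
In this section we prove the following.

**Theorem 1** *There is an explicit map $\Phi:\{0,1\}^N\to\{0,1\}^R$, with $R\le N\le q^{J^2+5J}$, whose coordinates are monotone DNFs of width at most $w$ and which has the following property. For every $G:\{0,1\}^R\to\{-1,1\}$, if a polynomial of degree at most $\Delta$ represents $G\circ\Phi$ with height $W$, then $G$ has a decision list of width at most $H$ with at most $2+\log_2W$ levels.*

**Proof Outline.** We encode a message $y\in\{0,1\}^R$ at random in $J$ layers, and $\Phi$ decodes it without error. If the randomness could be drawn from a certain *signed* measure, each layer would divide the degree of a polynomial by $q^J$. A polynomial of degree $\Delta$ would then have the same average on all messages.

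The signed measure is very close to a probability distribution. We cannot ignore the difference, because the polynomial may be enormous there. Instead we move to the exceptional event by *pinning* part of the randomness. Each pin exposes at most one message bit, and we charge a factor of two for it. Lemma 4 shows that this charge is affordable. Lemma 5 shows that it never pays to hold more than $H$ pins. The exposed bits become the rules of the decision list.

**The Gadget.** Let $D=q^J$. A *counter vector* is an element of $\{0,\dots,qD^4\}^c$. It is *on* if all its entries are positive, and *off* otherwise. A *seed* is a pair $(m^0,m^1)$ of counter vectors with $m^0$ off and $m^1$ on. A vector or seed is *light* if all its entries are at most $q^2$.

**Lemma 2** *There are a signed measure $I$ on seeds, of total mass $1$, and a probability distribution $M$ on light seeds, such that $\xi:=\|I-M\|_1=O(q^{-c})$ and*
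$$\int h(m^0)\,dI=\int h(m^1)\,dI$$
*for every polynomial $h$ of degree at most $D$.*

*Proof:* Take $\alpha,\beta$ from Lemma 1. Let $\nu$ be the unnormalized restriction of $\beta^{\otimes c}$ to the on vectors. Its mass is $\theta\le(8/q)^c$. Put
$$I_0=\frac{\beta^{\otimes c}-\nu}{1-\theta},\qquad I_1=\frac{\alpha^{\otimes c}-\nu}{1-\theta}.$$
Both have total mass $1$, and they agree on polynomials of degree at most $D$. The first is supported on off vectors and the second on on vectors.

Let $M_0$ be $\beta^{\otimes c}$ conditioned on being off and light. Let $M_1$ be $\alpha^{\otimes c}$ conditioned on being light. Then $\|I_b-M_b\|_1=O(\theta+2^{-q^{1/4}})=O(q^{-c})$ for $b=0,1$. Take $I=I_0\otimes I_1$ and $M=M_0\otimes M_1$. ■

**The Encoding.** Let $N_0=R$. Layer $\ell\in[J]$ maps an input $x\in\{0,1\}^{N_{\ell-1}}$ to a random string of $N_\ell$ bits, which is the input to the next layer.

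The layer has one *gadget* $g$ for each input bit $x_g$. Each gadget owns $q^3$ *regular tokens*. There are also $q^3N_{\ell-1}$ *spare tokens*, initially without owners. Finally, there are as many *cells* as tokens. The output is produced as follows.

1. Each gadget $g$ independently draws a seed $(m^0,m^1)$ from $M$ and selects $m=m^{x_g}$.
2. For each $j\in[c]$, it writes the symbol $(g,j)$ on $m_j$ of its tokens. It uses its tokens in a fixed order, regular ones first. All other tokens are blank.
3. A uniformly random bijection $\pi_\ell$ from cells to tokens is drawn, and each cell receives the symbol of its token.
4. Each symbol, including the blank, has a distinct code of $c$ digits in base $q$. Each cell outputs its code, writing each digit as an indicator vector of $q$ bits.

A light seed needs at most $cq^2\le q^3$ tokens. We have $N_\ell=2cq^4N_{\ell-1}\le q^5N_{\ell-1}$, so $N:=N_J\le q^{J^2+5J}\le q^{c-J}$. In particular, there are enough codes for all the symbols.

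The decoder $\Phi_\ell$ sets bit $g$ to $1$ exactly when, for every $j\in[c]$, some cell has all $c$ indicator bits of the symbol $(g,j)$ set. This is a monotone DNF of width at most $c^2$. On any output of the layer it tests whether the selected counter vector is on, so it returns $x_g$. Define $\Phi=\Phi_1\circ\dots\circ\Phi_J$. Its coordinates are monotone DNFs of width at most $w$.

**Pinnings.** Let $B=q^{4J+2}$. A *pinning* $\rho$ specifies, in each layer:

- a set of *pinned gadgets*, each with a fixed seed (not necessarily light) and $B$ spare tokens that it alone owns; and
- a set of *pinned cells*, with an injective assignment of tokens to them.

Its size $|\rho|$ is the total number of pinned gadgets and cells. Any seed fits on $B$ tokens, since $cqD^4\le B$.

We only use pinnings of size at most $2H$. Each layer has at least $q^{J^2+3}\ge3HB$ spare tokens. So whenever we pin a new gadget, we can and do give it spare tokens that have no owner and are not assigned to pinned cells.

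To encode $y$ *under $\rho$*, use the fixed seeds for the pinned gadgets, draw the other seeds from $M$, and draw each $\pi_\ell$ uniformly among the bijections consistent with $\rho$. The result always lies in $\Phi^{-1}(y)$. For a function $p$ on $\{0,1\}^N$, write $p[y,\rho]$ for its expectation on this encoding.

A pinning is *closed* if it satisfies two conditions.

- **(C1)** For each pinned gadget in a layer $\ell\ge2$, the cell of layer $\ell-1$ that contains its input bit is pinned.
- **(C2)** If the token of a pinned cell has an owner, then that owner is pinned.

The empty pinning is closed. The message bits *exposed* by $\rho$ are the input bits of its pinned gadgets in layer $1$.

**Lemma 3** *Let $\rho'$ be obtained from a closed pinning $\rho$ by pinning $e$ more gadgets, where $|\rho|+2Je\le2H$. Then $p[y,\rho']$ is a convex combination of values $p[y,\rho'']$ with $\rho''$ closed and $|\rho''|\le|\rho|+2Je$.*

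*Proof:* Start at a new gadget. If the cell containing its input bit is unpinned, condition on that cell's token and pin the cell. If this token has an unpinned owner, condition on the owner's seed, pin the owner, and repeat from there. That seed is light, so the spare tokens given to the owner stay blank.

Each repetition moves one layer toward the message. Doing this for every new gadget gives a closed pinning, and each new gadget accounts for at most $2J$ pins, including itself. ■

Our potential function is
$$\|p\|_y=\max\left\{2^{-|\rho|}\,\big|p[y,\rho]\big|\;:\;\rho\text{ closed},\ |\rho|\le2H\right\}.$$

**Changing the Message.** A low-degree polynomial barely notices a change in the unexposed bits.

**Lemma 4** *Let $\deg p\le\Delta$, let $\rho$ be closed with $|\rho|\le H$, and let $y,y'$ agree on the bits exposed by $\rho$. Then*
$$2^{-|\rho|}\,\big|p[y,\rho]-p[y',\rho]\big|\le\tfrac18\left(\|p\|_y+\|p\|_{y'}\right).$$

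*Proof:* Let $Z_0$ be the subcube of messages that agree with $y$ on the exposed bits. Inductively, suppose that the subcube $Z_{\ell-1}$ fixes the input bits of the pinned gadgets of layer $\ell$. By (C2), on inputs from $Z_{\ell-1}$ the pinned cells of layer $\ell$ have fixed contents. By (C1), this fixes the input bits of the pinned gadgets of layer $\ell+1$. Let $Z_\ell$ be the subcube given by those bits, with $Z_J=\{0,1\}^N$.

Fix a layer $\ell$ and let $\mathcal U$ be its set of unpinned gadgets. For $E\subseteq\mathcal U$ with $|E|\le\Delta$ and seeds $\sigma=(\sigma_g)_{g\in E}$, consider the layer with the gadgets in $E$ additionally pinned to $\sigma$. It still maps $Z_{\ell-1}$ into $Z_\ell$. Let $(A_{E,\sigma}h)(x)$ be the expectation of $h$ on its output, given input $x$. Define
$$T_\ell=\sum_{E\subseteq\mathcal U,\ |E|\le\Delta}\ \sum_\sigma\ \Big(\prod_{g\in E}(I-M)(\sigma_g)\Big)A_{E,\sigma}.$$

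**Claim 1** *If $h$ agrees on $Z_\ell$ with a polynomial of degree $d\le\Delta$, then $T_\ell h$ agrees on $Z_{\ell-1}$ with a polynomial of degree at most $d/D$.*

*Proof of Claim 1:* We symmetrize as in [1]. Let $x\in Z_{\ell-1}$, and condition on the selected counter vectors $(m_g)_{g\in\mathcal U}$. The unpinned cells then hold a uniformly random arrangement of a multiset of symbols.

For $g\in\mathcal U$, the symbol $(g,j)$ has multiplicity $m_{g,j}$ in this multiset, because no token of $g$ is assigned to a pinned cell. The symbols of the gadgets pinned by $\rho$ have fixed multiplicities. Blanks fill the remaining cells.

On these outputs, $h$ is a linear combination of indicators that specify the symbols in at most $d$ unpinned cells. The expectation of such an indicator is a constant times a product of falling factorials of the multiplicities. So the conditional expectation of $h$ is a polynomial $\tilde h$ of degree at most $d$ in the $m_{g,j}$. This polynomial does not depend on $x$, $E$ or $\sigma$.

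Thus $T_\ell h(x)$ is the integral of $\tilde h\big((m_g^{x_g})_{g\in\mathcal U}\big)$ against the signed measure
$$\sum_{|E|\le\Delta}(I-M)^{\otimes E}\otimes M^{\otimes(\mathcal U\setminus E)}.$$
Each monomial of $\tilde h$ involves at most $\Delta$ gadgets, and $I-M$ has total mass zero. Adding the terms with $|E|>\Delta$ therefore leaves the integral unchanged, and it turns the measure into $I^{\otimes\mathcal U}$.

The integral of a monomial now factors over the gadgets. By Lemma 2, the factor for $g$ is independent of $x_g$ unless the monomial has degree more than $D$ in $m_g$. So each monomial contributes a function of at most $d/D$ bits of $x$. ■

Since $\Delta<D^J$, the function $T_1T_2\cdots T_Jp$ is constant on $Z_0$. In particular, it takes the same value at $y$ and $y'$.

Expand its value at $y$. The term with no new pins is $p[y,\rho]$. A term with $e\ge1$ new pinned gadgets has $e\le J\Delta$, and $2J^2\Delta\le H$. By Lemma 3, its expectation has absolute value at most $2^{|\rho|+2Je}\|p\|_y$. There are at most $JN$ gadgets in all, so
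$$\big|T_1\cdots T_Jp(y)-p[y,\rho]\big|\le\left((1+4^J\xi)^{JN}-1\right)2^{|\rho|}\|p\|_y\le\tfrac18\,2^{|\rho|}\|p\|_y.$$
The last step uses $\xi N=O(q^{-J})$. The same bound holds for $y'$, and the lemma follows. ■

**Removing Pins.** The next lemma prevents pins from accumulating.

**Lemma 5** *If $\deg p\le\Delta$ and $p$ has constant sign on $\Phi^{-1}(y)$, then the maximum defining $\|p\|_y$ is attained by a pinning of size at most $H$.*

*Proof:* Let $\rho$ be closed with $H<|\rho|\le2H$. Keep $y$ and the ownership of tokens fixed. From any bit of the final output, pass to its cell, then to that cell's token, then to the token's owner, then to the owner's input bit, and so on. This chain is found by reading at most $J$ values of $\pi=(\pi_1,\dots,\pi_J)$. Given those values, the output bit depends only on the seeds of the at most $J$ gadgets on the chain.

We first release the cells. Let $u(\pi)$ be the expectation of $p$ over the unpinned seeds, for an arbitrary tuple $\pi$ of bijections. Then $u$ lies in the span of the indicators that specify at most $J\Delta$ values of $\pi$. This space has dimension at most $(JN^2+1)^{J\Delta}\le N^{3J\Delta}$. It is invariant under permuting the tokens of each layer, which is a transitive action on the tuples $\pi$. Since $u$ has constant sign, Fact 1 gives
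$$|p[y,\rho]|\le\max|u|\le N^{3J\Delta}\,|\mathbb E u|.$$

We next release most of the gadgets. For a subset $S$ of the pinned gadgets, let $\rho_S$ pin only the gadgets in $S$ and no cells, and put $Q(S)=p[y,\rho_S]$. On the full set, $Q$ equals $\mathbb Eu$.

To sample the encoding under $\rho_S$, draw $\pi$ and a fresh light seed for every gadget, and use the pinned seed instead exactly when $g\in S$. For each outcome of these draws, an output bit depends on whether at most $J$ particular gadgets belong to $S$. So $Q$ is a polynomial of degree at most $J\Delta$ in the indicator vector of $S$.

This polynomial has at most $(2H+1)^{J\Delta}$ monomials. By Möbius inversion, each coefficient has absolute value at most $2^{J\Delta}\max_{|S|\le J\Delta}|Q(S)|$. Hence some $S$ with $|S|\le J\Delta$ has $|Q(S)|\ge N^{-J\Delta}|\mathbb Eu|$.

Apply Lemma 3 to $\rho_S$, starting from the empty pinning. We obtain a closed $\rho'$ with $|\rho'|\le2J^2\Delta\le H$ and
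$$2^{-|\rho'|}|p[y,\rho']|\ge2^{-2J^2\Delta}N^{-4J\Delta}|p[y,\rho]|\ge2^{-H}|p[y,\rho]|.$$
Here we used $H/\Delta=q^J$ and $\log N=O(\log q)$. So $\rho'$ does at least as well as $\rho$. ■

**Proof of Theorem 1.** Let $p$ represent $G\circ\Phi$ with height $W$. Every value $p[y,\rho]$ has sign $G(y)$, and $1\le\|p\|_y\le W$. For each $y$, use Lemma 5 to choose a maximizing pinning $\rho_y$ of size at most $H$. Let $C_y$ be the conjunction asserting that the bits exposed by $\rho_y$ are as in $y$.

Suppose that $y'$ satisfies $C_y$ and $G(y')\ne G(y)$. Then $p[y,\rho_y]$ and $p[y',\rho_y]$ have opposite signs. Lemma 4 gives $\|p\|_y\le\frac18(\|p\|_y+\|p\|_{y'})$, that is,
$$\|p\|_{y'}\ge7\|p\|_y.\tag{1}$$

Call $\lfloor\log_7\|p\|_y\rfloor$ the *rank* of $y$. List the rules $(C_y,G(y))$ in decreasing order of rank, grouping them by output within each rank. An input $y'$ satisfies its own rule, so the first rule it satisfies has rank at least that of $y'$. By (1), this rule has the correct output. The number of levels is at most $2(1+\log_7W)\le2+\log_2W$. ■

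## 4 Degree-$n^{1-\delta}$ PTFs for Width-$t$ Lists Require Weight $2^{n^{\Omega(t)}}$

We now prove the explicit lower bound.

**Theorem 2** *For every $\delta\in(0,1)$ there is a $\gamma>0$ such that the following holds for all sufficiently large $n$ and all integers $t$ with $1/\gamma\le t\le n^\gamma$. There is an explicit positive decision list $f$ of width at most $t$ on $n$ variables such that no polynomial of degree at most $n^{1-\delta}$ represents $f$ with height $2^{n^{\gamma t}}$.*

**Parameters.** Here and in Section 5 we take
$$J=\lceil12/\delta\rceil,\qquad q=\lfloor n^{1/(J^2+6J)}\rfloor,\qquad\gamma=\frac1{100J^4w}.$$
For large $n$ we have $\Delta\ge n^{1-\delta}$ and $q\ge n^{1/(2J^2)}\ge t$. Functions on fewer than $n$ variables are padded with irrelevant ones.

**The Outer List.** Let $1\le k\le q$. Within an $R$-bit message, set aside $H+1$ *registers* of $kq$ bits each. A register stores an integer $a\in\{0,\dots,q^k-1\}$ by writing its $k$ base-$q$ digits as indicator vectors.

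The list $\mathsf{ODD\text{-}MAX}_k$ runs through $a=q^k-1,\dots,1,0$. For each $a$ and each register, it has a rule that outputs $(-1)^{a+1}$ if the $k$ indicator bits of $a$ are set in that register. The default output is $-1$. This list is positive and has width $k$. When every register stores an integer, it outputs $1$ exactly when the largest one is odd.

**Claim 2** *Every decision list of width at most $H$ for $\mathsf{ODD\text{-}MAX}_k$ has at least $q^k$ levels.*

*Proof:* Start with $0$ in every register. Suppose that the current maximum is $a<q^k-1$. The first satisfied rule reads at most $H$ bits, so it misses some register. Write $a+1$ in that register. The rule is still satisfied, but the value of the function has changed. So the first satisfied rule now lies in an earlier level. This step can be taken $q^k-1$ times. ■

**Proof of Theorem 2.** Let $k=\lfloor t/w\rfloor$ and $f=\mathsf{ODD\text{-}MAX}_k\circ\Phi$. Each rule of the outer list becomes a monotone DNF of width at most $kw\le t$. Replacing the rule by the terms of this DNF expresses $f$ as a positive decision list.

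By Theorem 1 and Claim 2, a representation of degree at most $\Delta$ and height $W$ satisfies
$$\log_2W\ge q^k-2\ge n^{t/(4J^2w)}-2>n^{\gamma t}.\qquad■$$

**Discussion.** The width must grow as $\delta$ shrinks. For constant $t$, every width-$t$ DNF can be approximated pointwise to within $1/3$ by a polynomial of degree $O(n^{t/(t+1)})$ [18]. A decision list is a linear combination, with bounded coefficients, of the $n^{O(t)}$ DNFs $C_1\vee\dots\vee C_i$. After standard error reduction, it therefore has a representation of degree $O(n^{t/(t+1)}\log n)$ and height $2$.

So for constant $t$, the least height of the list in Theorem 2 stays at $2^{n^{\Theta(t)}}$ from degree $t$ to degree $n^{1-\delta}$. It then falls to a constant while the degree is still sublinear.

### 4.1 Discrepancy and Margin

The *discrepancy* of a sign matrix $F$ is
$$\mathrm{disc}(F)=\min_\mu\max_{A,A'}\Big|\sum_{x\in A,\,y\in A'}\mu(x,y)F(x,y)\Big|,$$
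where $\mu$ ranges over distributions on the entries and $A,A'$ over sets of rows and columns.

**Corollary 1** *For every $\delta>0$ and all large $n$, there is an explicit $F:\{0,1\}^n\times\{0,1\}^n\to\{-1,1\}$, computed by a decision list of constant width, with $\mathrm{disc}(F)\le2^{-n^{1-\delta}}$.*

*Proof:* For $f$ on $m$ variables, let $F(x,y)=f\big(\dots,\bigvee_{j=1}^4(x_{ij}\wedge y_{ij}),\dots\big)$. The pattern matrix method [17] gives
$$\mathrm{disc}(F)^2\le\max\left\{\frac{2m}{W(f,d-1)},\ 2^{-d}\right\}$$
for every $d\ge1$. Here $W(f,d-1)$ is the least weight of a PTF of degree $d-1$ for $f$ over $\{-1,1\}^m$.

Take $m=\lfloor n/4\rfloor$, and take $f$ from Theorem 2 with parameter $\delta/2$ and $t=1/\gamma$. For $d=\lfloor m^{1-\delta/2}\rfloor$ we have $W(f,d-1)\ge2^m$, which gives the stated bound. Since $f$ is positive, $F$ is a decision list of width at most $2t$. ■

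Two players can find the first satisfied rule of $F$ by binary search, using $O(\log n)$ nondeterministic queries of cost $O(\log n)$ each. Its $\mathsf{PP}$ communication cost is $\Omega(\log(1/\mathrm{disc}(F)))=\Omega(n^{1-\delta})$ [7].

Margin and discrepancy agree up to a constant factor [10]. So under every kernel, of any dimension, some constant-width decision list has margin $O(2^{-n^{1-\delta}})$.

## 5 Extending the Lower Bound to Arbitrary Features

In this section we prove our main result.

**Theorem 3** *Let $\delta,\gamma,n,t$ be as in Theorem 2. Let $V$ be any linear space of real functions on $\{0,1\}^n$ of dimension at most $2^{n^{1-\delta}}$. There is a positive decision list $f$ of width at most $t$ such that no $v\in V$ represents $f$ with height $2^{n^{\gamma t}}$.*

The list must depend on $V$, since $V$ could contain any one given function.

**Proof Outline.** We build $f$ in segments, starting from the top. Each segment is a copy of one fixed list, applied to a fresh random summary of the input. Averaging over the inputs with a given summary turns each member of $V$ into nearly a low-degree polynomial. This forces any representation to have tiny mean square on a large set of inputs that fall through the segment.

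To iterate, we need a pointwise bound on that set, which we get by deleting a few outliers. This step plays the part that Forster's transformation plays in sign-rank bounds [14]. All choices depend only on $V$, and not on the eventual representation.

**The Segment.** Take $\mathsf{ODD\text{-}MAX}_{J^2}$, delete the rules for $a=0$ and the default rule, and compose with $\Phi$. This gives a sequence of positive rules of width at most $J^2w$. Let $F:\{0,1\}^N\to\{-1,0,1\}$ be its output, where $0$ means that no rule is satisfied.

Let $y^0$ be a message with $0$ in every register, and let $\mu$ be the distribution of its encoding under the empty pinning. Apply Fact 1 to the polynomials of degree at most $\Delta$, whose dimension is at most $N^{2\Delta}$. We obtain a point $z^*$ in the support of $\mu$ such that
$$|p(z^*)|\le N^\Delta\,\mathbb E_\mu[p^2]^{1/2}\qquad\text{whenever }\deg p\le\Delta.\tag{2}$$
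Note that $F(z^*)=0$. Put $\varepsilon=N^{-6\Delta}$, which is at least $2^{-H}$.

**Lemma 6** *Let $P:\{0,1\}^N\to[-1,1]$ and $Q:\{0,1\}^N\to[0,1]$ each be pointwise within $\varepsilon$ of a polynomial of degree at most $\Delta$. Suppose that $F(z)P(z)\ge Q(z)$ whenever $F(z)\ne0$. Then $Q(z^*)\le N^{-\Delta}$.*

*Proof:* For $h\in\{P,Q\}$ and $y,y',\rho$ as in Lemma 4, applying that lemma to the approximating polynomial gives
$$2^{-|\rho|}\,\big|h[y,\rho]-h[y',\rho]\big|\le\tfrac18(\|h\|_y+\|h\|_{y'})+3\varepsilon.\tag{3}$$

Let $Y_a$ be the set of messages whose registers all store integers, with maximum $a$. Let $s_a=\max_{y\in Y_a}\|P\|_y$. For $1\le a\le H$, take $y$ and $\rho$ attaining $s_a$.

If $|\rho|>H$, then $s_a\le2^{-H}\le\varepsilon$. Otherwise some register has no exposed bit, and writing $a+1$ there gives $y'\in Y_{a+1}$. One of $P[y,\rho]$ and $P[y',\rho]$ is nonnegative and the other is nonpositive, so (3) gives $s_a\le\frac18(s_a+s_{a+1})+3\varepsilon$. In both cases
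$$s_a-4\varepsilon\le\tfrac17(s_{a+1}-4\varepsilon).$$
Since $s_{H+1}\le1$, we get $s_1\le4\varepsilon+7^{-H}\le5\varepsilon$. By the hypothesis, $\|Q\|_y\le5\varepsilon$ for all $y\in Y_1$.

Now take $\rho$ attaining $\|Q\|_{y^0}$. If $|\rho|>H$, then $\|Q\|_{y^0}\le\varepsilon$. Otherwise write $1$ in a register with no exposed bit. Then (3) gives
$$\|Q\|_{y^0}\le5\varepsilon+\tfrac18(\|Q\|_{y^0}+5\varepsilon)+3\varepsilon.$$
In both cases $\mathbb E_\mu[Q^2]\le\mathbb E_\mu[Q]\le\|Q\|_{y^0}\le10\varepsilon$. Applying (2) to the polynomial that approximates $Q$ yields
$$Q(z^*)\le N^\Delta(\sqrt{10\varepsilon}+\varepsilon)+\varepsilon\le N^{-\Delta}.\qquad■$$

**Random Summaries.** Set
$$k=\lfloor t/(J^2w)\rfloor,\qquad K=q^k,\qquad L=q^{k-43J^2},\qquad\eta=N^{20}/K.$$
Since $100J^2\le k\le q$ and $N\le q^{2J^2}$, we have
$$n^{\gamma t}\le L\le2^\Delta\qquad\text{and}\qquad LN\eta\le\tfrac14.$$

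We work on the domain $\Omega=[K]^N$. We embed it in the cube by writing each coordinate as $k$ indicator vectors of length $q$, which uses $Nkq\le n$ variables. Restrict $V$ to $\Omega$, and let $r\le2^\Delta$ be its dimension. We may assume that $r\ge1$. Densities, expectations and inner products on $\Omega$ refer to the uniform distribution.

Given sets $A_1,\dots,A_N\subseteq[K]$ of size $N^{20}$, define the *summary* $z:\Omega\to\{0,1\}^N$ by
$$z_i(\omega)=z_i^*\oplus\mathbf 1[\omega_i\in A_i].$$
It equals $z^*$ outside a set of density at most $N\eta$. On $\Omega$, each $z_i$ is a monotone DNF of width $k$. So $F\circ z$ is computed by a sequence of positive rules of width at most $kJ^2w\le t$.

**Lemma 7** *For every nonempty $X\subseteq\Omega$ there is a summary $z$ with the following property. Let $X'=\{\omega\in X:z(\omega)=z^*\}$. Every $v\in V$ with $(F\circ z)\cdot v\ge0$ on $X$ satisfies*
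$$\mathbb E[v^2\mathbf 1_{X'}]\le N^{-\Delta}\max_Xv^2.$$

*Proof:* Let $U$ be the span of the functions $v\mathbf 1_X$ and $vv'\mathbf 1_X$ for $v,v'\in V$. Then $\dim U\le2r^2$. Let $\Pi$ be the orthogonal projection onto $U$.

Choose the sets $A_i$ independently and uniformly. For $S\subseteq[N]$ let
$$\chi_S(\omega)=\prod_{i\in S}\frac{\mathbf 1[\omega_i\in A_i]-\eta}{\sqrt{\eta(1-\eta)}}.$$
These functions form an orthonormal basis for the functions of $z(\omega)$. Each has degree $|S|$ in $z$ and satisfies $|\chi_S|\le\eta^{-|S|/2}$.

For $u\in U$ we have $\mathbb E[u\mid z]=\sum_S\langle u,\chi_S\rangle\chi_S$. If $\|u\|_2\le1$, this differs pointwise from a polynomial of degree at most $\Delta$ in $z$ by at most
$$\mathcal E=\sum_{|S|>\Delta}\eta^{-|S|/2}\,\|\Pi\chi_S\|_2.$$

Each factor of $\chi_S$ is a random unit vector in $L^2([K])$. It is orthogonal to the constants, and its distribution is invariant under permutations of $[K]$. Its covariance operator therefore has norm $1/(K-1)$. By independence, the expectation of $\|\Pi\chi_S\|_2^2$ is at most $2r^2(K-1)^{-|S|}$.

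Since $\eta(K-1)\ge N^{18}$, the expectation of $\mathcal E$ is at most $\sqrt2\,r\sum_{j>\Delta}N^{j}N^{-9j}\le\varepsilon$. Fix sets $A_i$ for which $\mathcal E\le\varepsilon$.

Given $v$ as in the statement and not identically zero on $X$, put
$$u=\frac{v\mathbf 1_X}{\max_X|v|},\qquad P=\mathbb E[u\mid z],\qquad Q=\mathbb E[u^2\mid z].$$
Both $u$ and $u^2$ lie in $U$ and are bounded by $1$ in absolute value. Wherever $F\ne0$, we have $FP=\mathbb E[\,|u|\mid z]\ge Q$. Lemma 6 now gives $\mathbb E[u^2\mathbf 1_{X'}]\le Q(z^*)\le N^{-\Delta}$. ■

**Removing Outliers.** Let $W=2^L$ and $\Lambda=12rL$. Let $\varphi:\Omega\to\mathbb R^r$ list an orthonormal basis of $V$. For $X\subseteq\Omega$ put
$$\Sigma_X=W^{-2}\,\mathrm{Id}+\mathbb E[\varphi\varphi^{\mathsf T}\mathbf 1_X].$$
To *clean* $X$, repeatedly delete a point $\omega\in X$ with $\varphi(\omega)^{\mathsf T}\Sigma_X^{-1}\varphi(\omega)>\Lambda$, updating $\Sigma_X$ each time, until no such point remains.

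Suppose that $X$ is clean and that $v=\langle\theta,\varphi\rangle$ satisfies $\max|v|\le W$. Then $\|\theta\|_2\le W$, and Cauchy–Schwarz gives
$$\max_Xv^2\le\Lambda\,\theta^{\mathsf T}\Sigma_X\theta\le\Lambda\left(1+\mathbb E[v^2\mathbf 1_X]\right).\tag{4}$$

Each deletion multiplies $\det\Sigma_X$ by
$$1-\frac{\varphi(\omega)^{\mathsf T}\Sigma_X^{-1}\varphi(\omega)}{|\Omega|}\le e^{-\Lambda/|\Omega|}.$$
The determinant never increases when $X$ shrinks, and $\det\Sigma_\Omega/\det\Sigma_\emptyset=(1+W^2)^r\le e^{3rL}$. So along any decreasing sequence of sets, all cleanings together delete density at most $3rL/\Lambda=1/4$.

**Proof of Theorem 3.** Let $X_0'=\Omega$. For $j=1,\dots,L$, clean $X_{j-1}'$ to get $X_j$. Then apply Lemma 7 to $X_j$ to get a summary $z^{(j)}$ and a set $X_j'$. Cleaning deletes density at most $1/4$ in total, and the summaries remove at most $LN\eta\le1/4$. So all of these sets have density at least $1/2$.

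Let $f$ consist of the rules of $F\circ z^{(1)},\dots,F\circ z^{(L)}$ in that order, followed by a default rule. Every point of $X_j$ falls through the first $j-1$ segments, because $F(z^*)=0$. So on $X_j$, the list $f$ agrees with $F\circ z^{(j)}$ wherever the latter is nonzero.

Suppose that $v\in V$ represents $f$ with height $W$, and let $e_j=\mathbb E[v^2\mathbf 1_{X_j'}]$. Then $e_0\le4^L$. Also $e_j\ge1/2$ for all $j$, because $|v|\ge1$. Lemma 7 and (4) give
$$e_j\le N^{-\Delta}\max_{X_j}v^2\le N^{-\Delta}\Lambda(1+e_{j-1})\le3\Lambda N^{-\Delta}e_{j-1}\le\frac{e_{j-1}}{16}.$$
The last step uses $\Lambda\le12\cdot4^\Delta$. Hence $e_L\le4^{-L}<1/2$, a contradiction. Since $W=2^L\ge2^{n^{\gamma t}}$, the theorem follows. ■

## 6 Conclusion

For decision lists of large constant width $t$, the obvious weight bound $2^{n^{O(t)}}$ is optimal, up to the constant in the top exponent, over every feature space of dimension $2^{n^{1-\delta}}$. The savings in [8, 16] therefore do not extend to these lists, although they are learnable in polynomial time by other means.

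Our proof needs width $(1/\delta)^{O(1/\delta)}$, while the discussion in Section 4 shows only that width $\Omega(1/\delta)$ is necessary. It would be interesting to close this gap, and in particular to determine the weight-degree tradeoff at width two. We also do not know whether a decision list of polynomial length can have discrepancy $2^{-\Omega(n)}$.
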